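# Approximation Schemes for Column Generation with Probabilistic Customers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the set partitioning relaxation of the Vehicle Routing Problem with Probabilistic Customers (VRP-PC), with $n$ independent customers and costs that satisfy the triangle inequality. Lagos, Klapp and Toriello price routes using a truncated expected cost and prove an additive gap that grows with $n$. The exponent of their pricing time grows with $n$ and with the reciprocal of the smallest probability $\check p$.

We obtain a relative gap of $\epsilon$ and remove $\check p$ from the exponent. We first determine the exact worst-case relative error of truncation, which is independent of $n$. We then give two pricing algorithms for arbitrary probabilities. For fixed $\epsilon$, their running time is quasi-polynomial in the size of the input, which includes the network of resource states. For symmetric costs of bounded doubling dimension, such as planar Euclidean distances, it is a polynomial whose degree does not depend on $\epsilon$. Under the Exponential Time Hypothesis, we show that quasi-polynomial time is necessary for general symmetric costs, and that the exponent we obtain for truncation has the optimal order for fixed $\check p\le 1/2$ and small $\epsilon$.

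**Keywords:** vehicle routing; probabilistic routing; column generation; approximation scheme

## 1 Introduction

In the VRP-PC, routes are planned before it is known which customers need service, and vehicles skip the absent ones. The expected cost of a route has a term for every pair of its customers. This complicates column generation, because the cost of extending a partial route depends on its whole history.

Lagos, Klapp and Toriello [15] address this difficulty by ignoring arcs that skip $k$ or more customers. Their main theorem [15, Theorem 3] bounds the resulting additive gap, for both the linear relaxation and the integer problem, by
$$\delta_k=\hat c\,\hat p^2\sum_{\ell=k+1}^n(n-\ell+2)(1-\check p)^{\ell-1}.$$
Here $\check p$ and $\hat p$ are the smallest and largest customer probabilities, and $\hat c$ is the largest arc cost after a rescaling of the depot arcs. Their pricing algorithm stores the last $k$ visits and so has $n^{O(k)}$ states per resource level. A fixed tolerance on $\delta_k$ requires $k$ of order $\log n$, with a constant that grows like $1/\check p$.

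We strengthen this theorem in two steps. We first replace the additive gap with a sharp relative one. We then replace truncation with methods whose exponent does not depend on the probabilities.

### 1.1 Applications with Small Probabilities

The same-day delivery application in [15] represents future orders by potential customers, such as neighborhoods or city blocks. Refining this map increases $n$ and lowers the probabilities, even though the demand stays the same. When probabilities are small, a typical realized arc skips many planned visits, so a short truncation discards most of the cost. This motivates guarantees that hold for all probabilities.

### 1.2 Contribution

Let $S$ be the input size, including the network of resource states on which deterministic pricing would be solved. Our contributions are:

1. We prove that truncation loses at most the fraction $\gamma_k=(1+k\check p)(1-\check p)^k$ of a route's expected cost. This holds for heterogeneous probabilities and asymmetric costs, and the constant is best possible.

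2. We give deterministic algorithms that solve the relaxation within a factor $1+\epsilon$ in the times listed in Table 1. The last three bounds need no lower bound on the probabilities. The same factor holds for the integer problem under branch-and-price (B&P), although the search tree may be exponentially large.

3. We prove lower bounds under the Exponential Time Hypothesis (ETH). For fixed $\check p\le1/2$ and sufficiently small fixed $\epsilon$, the exponent in the first row is optimal up to an absolute constant. For sufficiently small fixed $\epsilon$, the factor $\log n$ in the third row cannot be replaced by $(\log n)^{1-\beta}$ for any $\beta>0$.

| Costs (with triangle inequality) | Time | Pricing result |
|---|---|---|
| Arbitrary | $n^{O(\check p^{-1}\log(2/\epsilon))}\,\mathrm{poly}(S)$ | Corollary 4 |
| Symmetric, doubling dimension $d$ | $2^{(2/\epsilon)^{O(d)}}\,\mathrm{poly}(S)$ | Theorem 8 |
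| Symmetric | $n^{O(\epsilon^{-4}\log n)}\,\mathrm{poly}(S)$ | Theorem 8 |
| Arbitrary | $n^{O(\epsilon^{-2}\log^4 n)}\,S^{O(\log n)}$ | Theorem 10 |

Table 1: Time to price routes, and to solve the relaxation, with relative gap $\epsilon$.

We close this section with a review of related work. Section 2 defines the model and reduces the problem to approximate pricing. Section 3 presents the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

### 1.3 Literature Review

Jaillet [13] introduced the probabilistic traveling salesman problem (P-TSP) and the decomposition of its objective by the number of skipped customers, which we use in Lemma 2. Approximations of this objective are used in heuristics [4, 18]. To our knowledge, the gap in [15] is the best previous guarantee for VRP-PC column generation. The constant-factor algorithms for the symmetric P-TSP [3, 17] concern a single tour without resource constraints.

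The closest recent work is by Christalla, Puhlmann and Traub [6] on the asymmetric P-TSP. For a uniform probability $p$, they show that the expected cost is within a constant factor of a scaled sum over pairs at most $\lfloor1/p\rfloor$ positions apart. They also give a quasi-polynomial algorithm with a logarithmic approximation factor for a related path problem in an acyclic graph. That algorithm reroutes arcs through a binary hierarchy of intermediate nodes. Our Lemma 9 is a version of their hierarchy for heterogeneous probabilities. We use it only to bound a sampling error, which gives a factor $1+\epsilon$ for our objective.

We borrow several other ideas. Lemmas 5 and 6 adapt coreset constructions based on importance sampling [8, 16] and geometric discretization [10]. Enumerating a sample and computing a best response to it is a standard technique for dense problems [1, 2]. The recursion in Section 3.4 follows the pattern of Chekuri and Pál [5], and approximate separation in the ellipsoid method goes back to Karmarkar and Karp [14]. Our lower bounds use the hardness of free games [1], with a masking of answers in the spirit of Feige and Kilian [7].

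## 2 Model Formulation and Preliminaries

### 2.1 VRP with Probabilistic Customers

Let $C=\{1,\dots,n\}$, $n\ge2$, be the customers, and let $N=C\cup\{0\}$, where $0$ is the depot. Costs $c_{uv}\ge0$ satisfy $c_{uu}=0$ and the triangle inequality on $N$. They are symmetric only where we say so. Customer $v$ has probability $p_v\in(0,1]$, and $p_0=1$. All data are rational.

A route $r=(v_0,\dots,v_{m+1})$ has $v_0=v_{m+1}=0$ and $m\le n$ customer visits. Each position $i$ is *active* independently with probability $p_{v_i}$. As in [15], this also applies to repeated visits in a relaxed route. The vehicle travels directly from position $i$ to position $j>i$ with probability
$$\pi_{ij}=p_{v_i}p_{v_j}\prod_{i<l<j}(1-p_{v_l}).$$
We call $j-i$ the *span* of this arc. The expected cost and its truncation are
$$\mathbb E(c_r)=\sum_{i<j}\pi_{ij}c_{v_iv_j},\qquad E^k(c_r)=\sum_{0<j-i\le k}\pi_{ij}c_{v_iv_j}.$$

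The allowed routes $R$ are given by the source–sink paths of an acyclic network $G$ with state set $V$. The source and sink are located at the depot, and every other state at a customer. A function of locations is applied to a state through its location. A *segment* is a possibly empty sequence of consecutive states, and a *partial route* is a segment that starts at the source.

The network can encode capacities, time windows and cycle elimination. For example, the set $R_j$ of [15] forbids cycles of length at most $j$ [12]. With capacity $q$ and duration limit $T$, it needs $O(n^{j+1}qT)$ states, including a visit counter. In our results $j$ can stay fixed as the precision increases.

If $\alpha_r^i$ counts the visits of $r$ to $i$, the relaxation is
$$f(R)=\min_{y\ge0}\Big\{\sum_{r\in R}\mathbb E(c_r)y_r:\ \sum_{r\in R}\alpha^i_ry_r=1,\ i\in C\Big\}.\tag{1}$$
We assume it is feasible. Its integer solutions are the solutions of the VRP-PC.

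### 2.2 Column Generation and Branch-and-Price

Fix a rational $\epsilon\in(0,1]$. For dual values $\rho\in\mathbb Q^C$, set $\rho_0=0$ and let $\rho(P)$ be the sum of $\rho$ over the visits of a segment $P$. An *$\epsilon$-oracle* takes any $\rho$ and returns $\tilde r\in R$ with
$$\mathbb E(c_{\tilde r})-\rho(\tilde r)\le(1+\epsilon)\,\mathbb E(c_r)-\rho(r)\qquad\text{for all }r\in R.\tag{2}$$
We write $S$ for the encoding length of $G,c,p,\epsilon$ and, in a pricing problem, $\rho$.

**Proposition 1.** *Suppose columns carry their exact expected costs and are generated by an $\epsilon$-oracle.*

*(a) Column generation ends with a solution of (1) of value at most $(1+\epsilon)f(R)$.*

*(b) If the VRP-PC is feasible, B&P with branching on arcs and on the number of routes returns a solution within a factor $1+\epsilon$ of optimal.*

*(c) A solution as in (a) can be found with $\mathrm{poly}(S)$ oracle calls of size $\mathrm{poly}(S)$ and $\mathrm{poly}(S)$ additional time.*

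*Proof.* Feasibility does not involve the costs, so an initial restricted master problem can be found with ordinary shortest path pricing. Add $\tilde r$ while its reduced cost is negative. At termination, (2) shows that $\rho/(1+\epsilon)$ is feasible for the dual of (1). The restricted master has value $\sum_i\rho_i$, which proves (a).

Arc branching deletes arcs of $G$, and a bound on the number of routes adds the same dual term to every route. The argument for (a) therefore applies at each node of the search tree. Close a node when it is infeasible or its final restricted master value is at least the incumbent's cost, after updating the incumbent if the node's solution is integral. The incumbent then costs at most $1+\epsilon$ times any solution in a closed node. This proves (b).

For (c), fix $\zeta$ and apply the ellipsoid method [9] to the system $\sum_i\rho_i\ge\zeta$, $\rho(r)\le\mathbb E(c_r)$ for $r\in R$. At each point, test only the first inequality and the inequality of $\tilde r$. If a point passes both tests, scaling it as above gives $\zeta\le(1+\epsilon)f(R)$. Otherwise the method produces polynomially many inequalities that are jointly infeasible. By duality, their routes define a feasible restricted master of value less than $\zeta$.

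Now bisect on $\zeta\in[0,\,1+4n\max c]$, whose upper end exceeds $2f(R)$. All restricted master values and $(1+\epsilon)f(R)$ have encoding length $\mathrm{poly}(S)$. Hence polynomially many steps give a restricted master of value at most $(1+\epsilon)f(R)$. □

## 3 Column Generation for VRP-PC

We construct three $\epsilon$-oracles. The first uses truncation. The other two use a short description of the route's remaining visits.

### 3.1 Truncated Cost Algorithm

For $k\ge1$, let $\gamma_k=(1+k\check p)(1-\check p)^k<1$.

**Lemma 2.** *Every route satisfies $(1-\gamma_k)\,\mathbb E(c_r)\le E^k(c_r)\le\mathbb E(c_r)$. For each $k$ and $\check p$, the constant $\gamma_k$ is best possible, even for customers on a line.*

*Proof.* Write $p=\check p$. The upper bound and the case $p=1$ are immediate. Call an arc *long* if its span exceeds $k$. We show in three steps that long arcs carry at most a fraction $\gamma_k$ of the expected cost.

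First consider locations $(u_i)_{i\in\mathbb Z}$ that are eventually constant in both directions, with every position active independently with probability $p$. The sums $L_\ell=\sum_i c_{u_iu_{i+\ell}}$ are finite, and $L_{\ell+\ell'}\le L_\ell+L_{\ell'}$ by the triangle inequality. Let $X$ be geometric on $\{1,2,\dots\}$ with parameter $p$. The expected cost is $p\,\mathbb EL_X$, and the long arcs contribute $p(1-p)^k\,\mathbb EL_{k+X}$.

Let $X_1,X_2,\dots$ be independent copies of $X$, and let $\tau$ be the first index with $X_1+\dots+X_\tau>k$. The partial sums are the success times of Bernoulli trials. Thus $\mathbb E\tau=1+kp$, and $X_1+\dots+X_\tau$ is distributed as $k+X$. Subadditivity and Wald's identity give
$$\mathbb EL_{k+X}\le\mathbb E\sum_{i=1}^{\tau}L_{X_i}=(1+kp)\,\mathbb EL_X,$$
which is the claim in this case.

Next consider a finite sequence whose two ends are surely active and whose other positions have probability $p$. Replace each end by infinitely many copies of it, each with probability $p$. For a given realization of the interior, this almost surely preserves the arcs of positive cost and can only increase their spans. The claim follows from the first step.

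Finally, take any route. Mark each position independently with probability $(p_{v_i}-p)/(1-p)$, and activate the marked positions. Activate each unmarked position with probability $p$. This produces the correct distribution, and both depot positions are marked. Given the marks, the route is a concatenation of sequences of the second kind. Summing over them and averaging over the marks proves the inequality.

For sharpness, take a route through $3m$ customers of probability $p$. Place the middle $m$ at one point at distance one from the depot, and the others at the depot. As $m\to\infty$, the route has two arcs of cost one with probability tending to one. The span of each converges in distribution to $X_1+X_2-1$, and
$$\mathbb P(X_1+X_2-1>k)=(1-p)^{k+1}+(k+1)p(1-p)^k=\gamma_k.\qquad\square$$

This gives a relative version of [15, Theorem 3] that involves neither $n$ nor $\hat c$.

**Theorem 3.** *Let $y^k$ be optimal for (1) with $E^k$ in place of $\mathbb E$. Then*
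$$\sum_ry^k_rE^k(c_r)\le f(R)\le\sum_ry_r^k\,\mathbb E(c_r)\le\frac1{1-\gamma_k}\sum_ry_r^kE^k(c_r).$$
*The same holds when both problems are restricted to integer solutions.*

*Proof.* The first inequality holds because $E^k\le\mathbb E$ and the two problems have the same feasible set. The second holds because $y^k$ belongs to that set. The third is Lemma 2. □

**Corollary 4.** *There is an $\epsilon$-oracle with running time $n^{O(\check p^{-1}\log(2/\epsilon))}\,\mathrm{poly}(S)$.*

*Proof.* Take $k=\lceil(2/\check p)\ln(4/\epsilon)\rceil$. Since $(1+x)e^{-x}\le2e^{-x/2}$, we have $\gamma_k\le\epsilon/2$ and $1/(1-\gamma_k)\le1+\epsilon$. Append the last $k$ locations to each state, and minimize $E^k(c_r)/(1-\gamma_k)-\rho(r)$ by a shortest path computation. Lemma 2 gives (2). □

Table 2 evaluates $\gamma_k$ at the probabilities tested in [15]. The additive bound $\delta_k$ remains valid and can be smaller on particular instances.

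| $\check p\ \backslash\ k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| 0.5 | 0.75 | 0.5 | 0.3125 | 0.1875 | 0.109375 |
| 0.7 | 0.51 | 0.216 | 0.0837 | 0.03078 | 0.010935 |
| 0.9 | 0.19 | 0.028 | 0.0037 | 0.00046 | 0.000055 |

Table 2: Values of $\gamma_k$, valid for every $n$.

### 3.2 Approximating the Cost of the Next Arc

For $\nu\in\mathbb R_+^N$, define $|\nu|=\sum_x\nu_x$ and $g_\nu(u)=\sum_x\nu_xc_{ux}$. If $\nu$ is the distribution of the next active location, $g_\nu(u)$ is the expected cost of the next arc for a vehicle at $u$. We approximate all these functions by a small family.

Call $\nu$ *admissible* if its nonzero entries lie in $[2^{-S^2},2^{S^2}]$. Every vector used below is admissible, because its entries are sums of at most $n+1$ products of at most $n+1$ numbers from $\{0\}\cup[2^{-S},1]$.

**Lemma 5.** *For $\eta\in(0,1]$, one can list in time $n^{O(\eta^{-2}\log n)}\mathrm{poly}(S)$ a family $\mathcal H$ of non-negative functions on $N$ with the following property. For every admissible $\nu$ and every $w\in N$, some $h\in\mathcal H$ satisfies*
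$$g_\nu(u)\le h(u)\le g_\nu(u)+\eta\big(|\nu|c_{uw}+g_\nu(w)\big),\qquad u\in N.$$

*Proof.* Let $\theta=\eta/5$ and $s=\lceil\theta^{-2}\ln(4n+4)\rceil$. Draw $x$ with probability proportional to $\nu_x$, and $y$ with probability proportional to $\nu_yc_{wy}$. Then
$$g_\nu(u)=|\nu|\;\mathbb E\min\{c_{ux},c_{uw}\}+g_\nu(w)\;\mathbb E\frac{(c_{uy}-c_{uw})^+}{c_{wy}},$$
where a term with zero coefficient is omitted. The first random variable lies in $[0,c_{uw}]$. The second lies in $[0,1]$ by the triangle inequality.

Take $s$ independent draws of each kind. By Hoeffding's inequality, a given sample mean misses its expectation by more than $\theta$ times its range with probability at most $2e^{-2s\theta^2}$. There are at most $2(n+1)$ means, so some sample has no such miss. For this sample, set
$$h(u)=a\Big(\theta c_{uw}+\frac1s\sum_{t=1}^s\min\{c_{ux_t},c_{uw}\}\Big)+b\Big(\theta+\frac1s\sum_{t=1}^s\frac{(c_{uy_t}-c_{uw})^+}{c_{wy_t}}\Big).$$
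Here $a$ and $b$ are $|\nu|$ and $g_\nu(w)$ rounded up to integer powers of $1+\theta$, with zero left unchanged. Write $e(u)=|\nu|c_{uw}+g_\nu(w)$. Since $g_\nu\le e$,
$$g_\nu\le h\le(1+\theta)(g_\nu+2\theta e)\le g_\nu+5\theta e.$$
Let $\mathcal H$ contain all functions of this form. There are at most $(n+1)^{2s+1}$ choices of $w$ and the sample, and $O(S^2/\theta)$ choices for each of $a$ and $b$. □

For symmetric costs the error can be made relative. Recall that $N$ has doubling dimension at most $d\ge1$ if every ball is covered by $2^d$ balls of half the radius.

**Lemma 6.** *Let costs be symmetric and $\eta\in(0,1]$. One can list in time $n^{O(\eta^{-2}\log n)}\mathrm{poly}(S)$ a family $\mathcal H$ of non-negative functions such that every admissible probability vector $\nu$ has some $h\in\mathcal H$ with $g_\nu\le h\le(1+\eta)g_\nu$. In doubling dimension $d$, time $2^{(2/\eta)^{O(d)}}\mathrm{poly}(S)$ suffices.*

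*Proof.* Let $w$ minimize $g=g_\nu$. Symmetry and the triangle inequality give
$$|g(u)-g(u')|\le c_{uu'},\qquad |g(u)-c_{uw}|\le g(w),\qquad c_{uw}\le2g(u).$$
Thus $c_{uw}+g(w)\le3g(u)$, and the first claim follows from Lemma 5 with $\eta/3$.

For the second claim, let $\theta=\eta/8$. If $g(w)=0$, take $h(u)=c_{uw}$. Otherwise let $\lambda$ be the power of two with $g(w)\le\lambda<2g(w)$. For $c_{uw}>\lambda/\theta$, set $h(u)=c_{uw}+\lambda$. Then $0\le h(u)-g(u)\le2\lambda\le4\theta g(u)$.

In the ball of radius $\lambda/\theta$ around $w$, greedily choose a maximal set of points with pairwise distances greater than $\theta\lambda$. It has $(1/\theta)^{O(d)}$ points. For $u$ in the ball, let $u'$ be a nearest chosen point, and set
$$h(u)=\theta\lambda\big(\lceil g(u')/(\theta\lambda)\rceil+1\big).$$
Then $0\le h(u)-g(u)\le3\theta\lambda\le6\theta g(u)$.

With fixed tie-breaking, $h$ is determined by $w$, one of $O(S^2)$ values of $\lambda$, and an integer of size $O(\theta^{-2})$ for each chosen point. Enumerating these gives the bound. □

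### 3.3 Block Labeling Algorithm

In this subsection costs are symmetric. Applying Lemma 6 at every visit would accumulate too much error when probabilities are small. The Block Labeling Algorithm (BLA) therefore extends a label by many visits at once. Set
$$\alpha=\epsilon/2,\qquad\delta=\alpha/32,\qquad\eta=\alpha\delta/9,$$
and take $\mathcal H$ from Lemma 6.

For a partial route $A$, let $\ell(A)$ be its random last active location. Let $F(A)$ be the expected cost of the arcs with both ends in $A$, minus $\rho(A)$. For a function $h\ge0$, define
$$J(A;h)=F(A)+\mathbb E\,h(\ell(A)).$$
Call a segment $B$ *light* if $\sum_{v\in B}\lceil np_v/\delta\rceil\le2n$. A light segment has total probability at most $2\delta$, and every segment of total probability at most $\delta$ is light.

Given $A$, $h$ and a later state $z$, define
$$a(v)=\mathbb E\,c_{\ell(A),v},\qquad b(v)=p_zc_{vz}+(1-p_z)h(v),\qquad\bar b=\mathbb E\,b(\ell(A)),$$
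$$U(B)=F(A)+\bar b+p_zh(z)-\rho_z+\sum_{v\in B}\Big(p_v\big[(1+2\delta)a(v)+b(v)-(1-2\delta)\bar b\,\big]-\rho_v\Big).$$
The procedure $\mathrm{Extend}(A,z,h)$ minimizes $U(B)$ over light $B$ for which $ABz$ is a partial route, and returns $ABz$ if one exists. Since $U$ is additive up to a constant, this is an acyclic shortest path problem with one integer resource bounded by $2n$. It takes polynomial time.

**Lemma 7.** *If $B$ is light and $ABz$ is a partial route, then*
$$0\le U(B)-J(ABz;h)\le2\delta\sum_{v\in B}p_v\big(2a(v)+b(v)+\bar b\big).$$

*Proof.* Let $f_v$ and $l_v$ be the probabilities that $v$ is the first and the last active state of $B$. Both lie in $[(1-2\delta)p_v,\,p_v]$. Let $W$ be the expected cost of the arcs inside $B$. Symmetry gives $c_{uv}\le a(u)+a(v)$, so $0\le W\le2\delta\sum_{v\in B}p_va(v)$. By independence,
$$J(ABz;h)=F(A)+\bar b+p_zh(z)-\rho_z-\rho(B)+W+\sum_{v\in B}\big[f_v(a(v)-\bar b)+l_vb(v)\big].$$
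Therefore $U(B)-J(ABz;h)$ equals
$$\sum_{v\in B}\Big[\big((1+2\delta)p_v-f_v\big)a(v)+(p_v-l_v)b(v)+\big(f_v-(1-2\delta)p_v\big)\bar b\Big]-W.$$
The first coefficient lies in $[2\delta p_v,4\delta p_v]$, and the other two lie in $[0,2\delta p_v]$. Both bounds follow. □

```
set A(source, h) ← (source) for every h ∈ H;
for each other state z in topological order, and each h ∈ H do
    compute Extend(A(z', h'), z, (1+α)h) for every stored label
      A(z', h') with z' earlier than z;
    store as A(z, h) a result that minimizes J( · ; (1+α)h);
end
return a label at the sink that minimizes F;
```
Algorithm 1: Pricing algorithm BLA.

**Theorem 8.** *For symmetric costs and arbitrary probabilities, BLA is an $\epsilon$-oracle with running time $n^{O(\epsilon^{-4}\log n)}\mathrm{poly}(S)$. In doubling dimension $d$, it runs in time $2^{(2/\epsilon)^{O(d)}}\mathrm{poly}(S)$.*

*Proof.* BLA calls Extend at most $|V|^2|\mathcal H|^2$ times, which gives the running times.

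To prove (2), fix $r\in R$. Let $t_0=0$, and let $t_i$ be the first position for which the probabilities of positions $t_{i-1}+1,\dots,t_i$ sum to more than $\delta$. Because $p_0=1$, the last of these positions is the sink. Write the $i$-th block of positions as $B_iz_i$, where $z_i$ is the state at $t_i$. Then $B_i$ is light, and the block contains an active position with probability at least $1-e^{-\delta}\ge\delta/2$.

Append one more surely active copy of the depot to $r$, which adds no cost. Let $r_i$ be the part of $r$ after $t_i$. Let $g_i(u)$ be the expected distance from $u$ to the first active location of $r_i$, and let $T_i$ be the expected cost of the arcs inside $r_i$. For a partial route $A$ ending at $z_i$, define
$$\Psi_i(A)=J\big(A;(1+\alpha)g_i\big)+(1+2\alpha)T_i-\rho(r_i).$$
This is the reduced cost of $Ar_i$ with weighted arcs. Arcs inside $A$ have weight $1$, arcs from $A$ to $r_i$ have weight $1+\alpha$, and arcs inside $r_i$ have weight $1+2\alpha$.

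Choose $h_i\in\mathcal H$ with $g_i\le h_i\le(1+\eta)g_i$, and let $A_i=A(z_i,h_i)$. These labels exist by induction, since each $B_i$ is light. We have $\Psi_0(A_0)\le(1+\epsilon)\mathbb E(c_r)-\rho(r)$, and $\Psi_i=F$ at the sink. It is therefore enough to prove that $\Psi_i(A_i)\le\Psi_{i-1}(A_{i-1})$.

Write $A=A_{i-1}$ and $\hat A=AB_iz_i$. In the route $\hat Ar_i$, let $Y$ be the expected cost of the arcs with at least one end in the block $B_iz_i$. Passing from $\Psi_{i-1}(A)$ to $\Psi_i(\hat A)$ lowers the weight of each such arc by at least $\alpha$ and leaves the other weights unchanged. Hence
$$\Psi_i(\hat A)\le\Psi_{i-1}(A)-\alpha Y.\tag{3}$$
We show that this decrease covers both approximation errors. Put $h=(1+\alpha)h_i$, so that $h\le2g_i$.

Consider first the error from replacing $g_i$ by $h_i$. Let $X=\mathbb E\,g_i(\ell(A))$. When the block has an active position, its incident arcs form a path from $\ell(A)$ to the first active location of $r_i$. These endpoints are independent of the block, so $Y\ge\delta X/2$. Consequently $\mathbb E\,g_i(\ell(\hat A))\le X+Y\le3Y/\delta$, and
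$$J(\hat A;h)-J\big(\hat A;(1+\alpha)g_i\big)\le(1+\alpha)\eta\cdot3Y/\delta\le\alpha Y/2.\tag{4}$$

Now consider the error in $\mathrm{Extend}(A,z_i,h)$. Let $b^*(v)=p_{z_i}c_{vz_i}+(1-p_{z_i})g_i(v)$, the expected distance from $v$ to the first active location after $B_i$. Then $b\le2b^*$, and the triangle inequality gives $\bar b\le2(a(v)+b^*(v))$ for every $v$. Counting only the arcs that enter or leave $B_i$,
$$Y\ge\sum_{v\in B_i}\big(f_va(v)+l_vb^*(v)\big)\ge\frac12\sum_{v\in B_i}p_v\big(a(v)+b^*(v)\big).$$
Lemma 7 now yields
$$U(B_i)-J(\hat A;h)\le8\delta\sum_{v\in B_i}p_v\big(a(v)+b^*(v)\big)\le16\delta Y=\alpha Y/2.\tag{5}$$

Let $AB'z_i$ be the output of this call to Extend. The choice of $A_i$, Lemma 7 and the optimality of $B'$ give
$$J\big(A_i;(1+\alpha)g_i\big)\le J(A_i;h)\le J(AB'z_i;h)\le U(B')\le U(B_i).$$
With (4) and (5), this shows $\Psi_i(A_i)\le\Psi_i(\hat A)+\alpha Y$. Inequality (3) completes the proof. □

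### 3.4 Recursive Splitting Algorithm

With asymmetric costs, the arcs inside a light segment may carry most of the cost, so Lemma 7 does not apply. The Recursive Splitting Algorithm (RSA) guesses an intermediate state, approximates the arcs that pass over it using Lemma 5, and recurses on both sides.

A *decomposition* of an interval $I$ of customer positions of a route is defined recursively. The empty interval has height zero. For nonempty $I$, choose a position $t\in I$ and a location $w\in N$, and decompose the two intervals on either side of $t$. The height is one more than the larger of their heights. The *charge* of this split is
$$\Gamma(I)=\sum_{i,j\in I:\ i<t<j}\pi_{ij}\,(c_{v_iw}+c_{wv_j}).$$
Let $D=\lceil2\log_{3/2}n\rceil+\lfloor\log_2n\rfloor+1$.

**Lemma 9.** *The customer positions of any route $r$ have a decomposition of height at most $D$ and total charge at most $7D\,\mathbb E(c_r)$.*

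*Proof.* Let $p(I)$ be the total probability of $I$, and let $W(I)$ be the expected cost of the arcs inside $I$.

Suppose $p(I)>1/n$. Let $M$ be the set of $t\in I$ for which each side of $t$ has total probability at most $2p(I)/3$. The excluded positions form a prefix and a suffix, each of total probability less than $p(I)/3$. So $p(M)\ge p(I)/3$. Let $W_t$ be the part of $W(I)$ due to arcs incident to $t$. Since $\sum_tW_t=2W(I)$, some $t\in M$ has $W_t/p_{v_t}\le6W(I)/p(I)$.

Split at this $t$, with $w=v_t$. For $i<t<j$, we have $\pi_{ij}\le\pi_{it}p_{v_j}/p_{v_t}$ and $\pi_{ij}\le\pi_{tj}p_{v_i}/p_{v_t}$. Thus
$$\Gamma(I)\le p(I)\,W_t/p_{v_t}\le6W(I).$$

If $p(I)\le1/n$, split at a median position, with $w=0$. Whenever $i$ is active, the route costs at least $c_{0v_i}+c_{v_i0}$. Hence
$$\Gamma(I)\le p(I)\sum_{i\in I}p_{v_i}(c_{0v_i}+c_{v_i0})\le\frac{|I|}n\,\mathbb E(c_r).$$

A chain of nested intervals has at most $\lceil2\log_{3/2}n\rceil$ splits of the first kind and $\lfloor\log_2n\rfloor+1$ of the second. Intervals at the same depth are disjoint, so their charges sum to at most $7\,\mathbb E(c_r)$. □

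We next make each arc's probability a function of its two end states. Let $\bar p_v$ be $1-p_v$ rounded up to an integer power of $1+\epsilon/(8n)$, with zero left unchanged. Replacing the factors $1-p_v$ by $\bar p_v$ multiplies each $\pi_{ij}$ by a number in $[1,1+\epsilon/4]$.

Add two counters to each state: the number of zero factors $\bar p_v$ seen so far, and the sum of the exponents of the others. The expanded network has size $\mathrm{poly}(S/\epsilon)$ and may have several copies of the sink. Write $y\prec x$ if it has a path from $y$ to $x\ne y$. The product $\Pi(y,x)$ of $\bar p$ over the interior states is then the same for all such paths. Define
$$K(y,x)=p_yp_x\Pi(y,x)\,c_{yx}\quad\text{for }y\prec x,$$
and set $\Pi$ and $K$ to zero for other pairs. We extend $K$, and functions of one state, to segments by summation. For a segment $P$ and a function $\phi$ on states, let
$$\Phi(P;\phi)=\sum_{y,x\in P}K(y,x)+\phi(P).$$
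Take $\mathcal H$ from Lemma 5 with $\eta=\epsilon/(28D)$.

```
Split(z0, z1, φ, k):
if (z0, z1) is an arc then record the empty segment;
if k ≥ 1 then
    for each z with z0 ≺ z ≺ z1, and each h ∈ H do
        set ψ(y) ← p_y · Π(y, z) · p̄_z · h(y) for every state y;
        Q1 ← Split(z0, z, φ + K( · , z) + ψ, k − 1);
        Q2 ← Split(z, z1, φ + K(z, · ) + K(Q1, · ), k − 1);
        record Q1 z Q2, skipping this pair (z, h) if a call fails;
    end
end
return a recorded segment minimizing Φ( · ; φ), or fail if there is none;
```
Algorithm 2: Recursive step of RSA.

For the source $z_0$ and each copy $z_1$ of the sink, RSA calls $\mathrm{Split}(z_0,z_1,\phi,D)$ with $\phi=K(z_0,\cdot)+K(\cdot,z_1)-\rho$. For this $\phi$, the value $\Phi(P;\phi)$ is the rounded reduced cost of the route $z_0Pz_1$. RSA returns the route with the smallest such value among those found.

**Theorem 10.** *For possibly asymmetric costs and arbitrary probabilities, RSA is an $\epsilon$-oracle with running time $n^{O(\epsilon^{-2}\log^4n)}S^{O(\log n)}$.*

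*Proof.* Each call makes $n^{O(\epsilon^{-2}\log^3n)}\mathrm{poly}(S)$ recursive calls, and the depth is $O(\log n)$. This gives the running time.

Fix $r\in R$, viewed as a path in the expanded network. Let $P$ be its segment strictly between states $z_0$ and $z_1$, and suppose $P$ has a decomposition of height at most $k$ and total charge $\Gamma$. We claim that, for every $\phi$, the call $\mathrm{Split}(z_0,z_1,\phi,k)$ returns a segment $Q$ with
$$\Phi(Q;\phi)\le\Phi(P;\phi)+2\eta\Gamma.\tag{6}$$

We use induction on $k$. If $P$ is empty, it is recorded and (6) holds. Otherwise let the first split be $P=P_1zP_2$, with location $w$ and charge $\Gamma_0$. Let $\Gamma_1,\Gamma_2$ be the total charges of $P_1,P_2$. Form $\nu$ by placing mass $\Pi(z,x)p_x$ at the location of each $x\in P_2$. For every $y\prec z$,
$$K(y,P_2)=p_y\Pi(y,z)\bar p_z\,g_\nu(y).$$
Consider the iteration that uses $z$ and the function $h$ given by Lemma 5 for $\nu$ and $w$. Write $\phi_1=\phi+K(\cdot,z)$ and $\phi_2=\phi+K(z,\cdot)$. By induction both calls succeed, and
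$$\begin{aligned}
\Phi(Q_1;\phi_1)+\psi(Q_1)&\le\Phi(P_1;\phi_1)+\psi(P_1)+2\eta\Gamma_1,\\
\Phi(Q_2;\phi_2)+K(Q_1,Q_2)&\le\Phi(P_2;\phi_2)+K(Q_1,P_2)+2\eta\Gamma_2.
\end{aligned}$$
The two bounds in Lemma 5 give
$$K(Q_1,P_2)\le\psi(Q_1),\qquad\psi(P_1)\le K(P_1,P_2)+2\eta\Gamma_0,$$
where the factor two covers the rounding of $\pi_{ij}$. We also have
$$\Phi(Q_1zQ_2;\phi)=\phi(z)+\Phi(Q_1;\phi_1)+\Phi(Q_2;\phi_2)+K(Q_1,Q_2),$$
and likewise for $P$. Adding the four inequalities proves (6) for the recorded segment $Q_1zQ_2$, and hence for the returned one.

Apply (6) to the decomposition of Lemma 9. Rounding never lowers a cost, so the output $\tilde r$ satisfies
$$\mathbb E(c_{\tilde r})-\rho(\tilde r)\le(1+\epsilon/4+14\eta D)\,\mathbb E(c_r)-\rho(r).$$
Since $14\eta D=\epsilon/2$, this implies (2). □

**Corollary 11.** *In each case of Table 1, a solution of (1) with value at most $(1+\epsilon)f(R)$ can be computed in the stated time. Using the corresponding oracle in B&P solves any feasible VRP-PC instance within a factor $1+\epsilon$.*

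*Proof.* Combine Proposition 1 with Corollary 4 and Theorems 8 and 10. □

## 4 Computational Complexity

We now prove lower bounds for any deterministic algorithm that *approximates* (1), meaning that it outputs a number in $[f(R),(1+\epsilon)f(R)]$. Our instances have a network with $O(n)$ states, so their deterministic relaxations are solvable in polynomial time.

### 4.1 Instances

A *free game* has questions $\{1,\dots,\mu\}$, answers $\mathbb Z_a$, and a Boolean test $V_{ij}$ on pairs of answers for each pair of questions. A strategy consists of answers $\sigma_1,\dots,\sigma_\mu$ and $\tau_1,\dots,\tau_\mu$. It *loses* the pair $(i,j)$ if $V_{ij}(\sigma_i,\tau_j)$ is false.

Given a game and $p\in(0,1/2]$, create $m=2\mu$ layers of customers, each a copy of $\mathbb Z_a^2$. Thus $n=ma^2$. Every customer has probability $p$ and unit demand, and the capacity is $m$. The first $\mu$ layers form the left side and the others the right side. Two customers *conflict* in either of these cases:

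- They lie in different layers on the same side and have different second coordinates.
- They are $(x,y)$ in left layer $i$ and $(x',y')$ in right layer $\mu+j$, and $V_{ij}(x-y',x'-y)$ is false.

Conflicting customers are at distance two. All other pairs of distinct locations are at distance one. These costs are symmetric and satisfy the triangle inequality.

Place the depot in layer $0$. For distinct locations in layers $i$ and $j$, the travel time from the first to the second is the element of $\{1,\dots,m+1\}$ congruent to $j-i$ modulo $m+1$. These times also satisfy the triangle inequality. With duration limit $m+1$, the feasible routes $R$ are exactly those that visit layers in strictly increasing order. In particular, all routes are elementary, and $R_j=R$ for every $j\ge1$.

A route with $s$ customers and no conflict has expected cost $b(s)=ps+1-(1-p)^s$. Let $f_0=n\,b(m)/m$.

**Lemma 12.** *If some strategy loses no pair, then $f(R)\le f_0$. If every strategy loses at least $\Delta$ pairs, then*
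$$f(R)\ge\Big(1+\frac{p(1-p)^m\Delta}{16m}\Big)f_0.$$

*Proof.* Suppose $(\sigma,\tau)$ loses no pair. For each $(y,y')\in\mathbb Z_a^2$, take the route through $(\sigma_i+y',y)$ in each left layer $i$ and $(\tau_j+y,y')$ in each right layer $\mu+j$. These $a^2$ routes have no conflict and partition $C$, so $f(R)\le f_0$.

For the second claim, first consider a route that visits all $m$ layers and has $X$ conflicting pairs. Let $y$ and $y'$ be most frequent second coordinates on its left and right sides. Let $e$ and $e'$ count the customers on each side with a different second coordinate. Each such customer conflicts with at least $\mu/2$ customers on its own side. So there are at least $(e+e')\mu/4$ conflicts within the sides.

Define a strategy by subtracting $y'$ from the left first coordinates and $y$ from the right ones. Each pair it loses is either a conflict between the sides or involves one of the $e+e'$ exceptional customers. At most $(e+e')\mu$ pairs are of the latter kind. Hence $\Delta\le4X$.

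Now consider a route with $s\ge1$ customers and $X$ conflicts. Completing it to all layers adds at most $(m-s)m$ conflicts, so $X+(m-s)m\ge\Delta/4$. Each conflicting pair is traversed with probability at least $p^2(1-p)^m$, so
$$\mathbb E(c_r)\ge b(s)+p^2(1-p)^mX.$$
Moreover, $b(s)/s=p+(p/s)\sum_{j=0}^{s-1}(1-p)^j$. The sequence $(1-p)^j+jp(1-p)^m$ is non-increasing for $0\le j<m$. Comparing the averages of its first $s$ and first $m$ terms gives
$$b(s)/s\ge b(m)/m+p^2(1-p)^m(m-s)/2.$$
Therefore
$$\frac{\mathbb E(c_r)}s\ge\frac{b(m)}m+p^2(1-p)^m\Big(\frac{m-s}2+\frac Xm\Big)\ge\frac{b(m)}m+\frac{p^2(1-p)^m\Delta}{8m}.$$
Every feasible solution of (1) makes $n$ visits in total, counted with the weights $y_r$. Since $b(m)/m\le2p$, the claim follows. □

### 4.2 Lower Bounds

We use two published results.

First, ETH implies that 3-SAT formulas of size $M$ cannot be decided in time $2^{o(M)}$. It also implies that, for some $\kappa_0>0$, 3-colorability of $M$-vertex graphs cannot be decided in time $O(2^{\kappa_0M})$ [11].

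Second, by [1, Theorem 6 and the paragraph following it], there is a constant $\kappa>0$ such that a 3-SAT formula of size $M$ can be mapped to a free game in time $2^{\sqrt M(\log M)^{O(1)}}$ with the following property. If the formula is satisfiable, some strategy loses no pair. Otherwise every strategy loses at least a fraction $\kappa$ of the pairs. The two question sets and the two answer sets in [1] may differ in size. We equalize them by replicating questions uniformly and adding answers that always fail, which preserves the optimal fraction of lost pairs.

**Theorem 13.** *Assume ETH, and consider instances with a uniform probability $p$, symmetric costs in $\{1,2\}$ between distinct locations, and $O(n)$ states.*

*(a) There is an absolute constant $\lambda>0$ such that, for every fixed rational $p\in(0,1/2]$ and every sufficiently small fixed $\epsilon$ (depending on $p$), no algorithm approximates (1) in time $O(n^{\lambda p^{-1}\ln(1/\epsilon)})$.*

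*(b) There is a constant $\epsilon>0$ such that, when $p$ is part of the input, no algorithm approximates (1) in time $n^{O((\log n)^{1-\beta})}\mathrm{poly}(S)$ for any $\beta\in(0,1)$.*

*Proof.* For (a), let $\epsilon\le(p^2/32)^2$ and $\mu=\lfloor\ln(1/\epsilon)/(10p)\rfloor$. Then $\mu\ge\ln(1/\epsilon)/(20p)$. Divide the vertices of an $M$-vertex graph into $\mu$ groups of size at most $\lceil M/\mu\rceil$. An answer to question $i$ encodes a coloring of group $i$, so $a=3^{\lceil M/\mu\rceil}$. The test $V_{ii}$ requires two equal answers that color group $i$ properly. For $i\ne j$, the test $V_{ij}$ requires that no edge between the two groups is monochromatic. Some strategy loses no pair exactly when the graph is 3-colorable.

Apply Lemma 12 with $\Delta=1$. Since $1-p\ge e^{-2p}$ and $p\mu<e^{p\mu}$, the relative gap is
$$\frac{p(1-p)^{2\mu}}{32\mu}>\frac{p^2}{32}e^{-5p\mu}\ge\epsilon.$$
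Approximating (1) therefore decides 3-colorability. Because $n=O(9^{M/\mu})$, the assumed algorithm takes time $O(9^{20\lambda M})$, and building the instance takes time $2^{O(M/\mu)}$. Choose $\lambda$ with $9^{20\lambda}\le2^{\kappa_0}$. Once $\epsilon$ is small enough, $\mu$ is large enough that both times are $O(2^{\kappa_0M})$, a contradiction.

For (b), use the game from [1] with $p=1/m$ and $\Delta=\kappa m^2/4$. Since $(1-1/m)^m\ge1/4$, the gap in Lemma 12 is at least $\kappa/256$. Fix a positive rational $\epsilon<\kappa/256$. We have $S=\mathrm{poly}(n)$ and $\log n\le\sqrt M(\log M)^{O(1)}$. The assumed algorithm would decide satisfiability in time $2^{o(M)}$, a contradiction. □

## 5 Conclusions

We have replaced the additive guarantee of [15] with relative guarantees for the VRP-PC with independent customers and the triangle inequality. Truncation loses at most the fraction $(1+k\check p)(1-\check p)^k$ of the cost, and this constant is sharp. BLA and RSA achieve any relative gap without a lower bound on the probabilities. For a fixed gap, the time to solve the relaxation is polynomial in $S$ for symmetric costs of bounded doubling dimension and quasi-polynomial in general. Under ETH, the general case has no polynomial-time approximation scheme.

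Several questions remain. For asymmetric costs and networks of polynomial size, the best exponent at small fixed $\epsilon$ lies between roughly $\log n$ (under ETH) and $\log^4n$. We do not know whether planar Euclidean instances admit a running time polynomial in both $S$ and $1/\epsilon$. Finally, BLA and RSA enumerate large families of functions, and we have not tested them computationally. Generating these functions only as needed is a natural next step.
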